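# The Limits of Task Modeling: Subset Size and Training Runs for Arbitrary Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Task modeling ranks $k$ source tasks by training on $n$ random subsets of size $\alpha$ and regressing the target's validation loss on subset membership. We ask how much a better learner, loss or surrogate can improve it. Our lower bounds hold for every learner, provided that $\alpha$ is fixed, the subsets are chosen non-adaptively, and the scores are linear in the outcomes of the runs. We study two models in which each source has flipped labels with probability one half.

For high-dimensional Gaussian classification, we determine the best correlation between scores and relatedness, up to factors depending on $\alpha$. For every $r\ge2$, this gives instances where constant correlation requires $\alpha\ge r$ and $n=\Omega(k^r)$. Task modeling with a suitable learner meets both bounds.

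For sparse labeling functions, under polynomial growth conditions on the sample sizes, we prove a zero-one law, with its exact constant, for the existence of a threshold that selects precisely the related sources. Below the critical point every learner fails. Above it, task modeling with hard parameter sharing succeeds given enough runs.

## 1 Introduction

When can training on a few source tasks at a time reveal which of them are related to a target? Task modeling [1, 2] fits a linear surrogate to the losses of models trained on random subsets, then thresholds its coefficients. It is motivated by two expectations: higher-order subsets should reveal more than first-order affinities, and nearly linearly many runs should replace an enumeration of $k^\alpha$ subsets.

The theory in [1] leaves open whether both benefits are available together. Its first theorem concerns the estimation error of the coefficients, which says nothing about how informative they are. Its second gives a separating threshold for one learner, pooled least squares, and shows no gain from increasing $\alpha$.

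We treat the learner as a free choice. Whatever happens inside a run, each coefficient is a sum of functions that see at most $\alpha$ source datasets. This fact alone yields tight bounds.

**Results.** Suppose each source has about $d$ samples and the target has $N$. Let $p$ be the feature dimension or the number of examples, depending on the model. Set

$$\lambda=dN/p,\qquad \mu=d^2/p.$$

These measure what a source shares with the target and with another source. Fix $\alpha$, and consider non-adaptive rules that are linear in the outcomes.

- In a Gaussian model with $d\le N$, $dN\le p$ and $n\ge16\alpha k\ln k$, the best squared correlation between scores and relatedness is of order
$$\min\Big\{1,\ \lambda\max_{0\le j<\alpha}\mu^j\min(k^j,n/k)\Big\}$$
(Theorem 2.1). When $k\mu>1$, each additional order gains a factor $k\mu$ until the correlation saturates, and costs a factor $k$ in runs.
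- In a weak supervision model where $d$, $N/d$ and $k\mu$ grow at least polynomially in $k$, exact selection becomes possible at $\lambda(k\mu)^{\alpha-1}=\ln k$ (Theorem 2.2). For $\alpha\ge2$, nearly linearly many runs fail at every constant multiple of this critical point. These two lower bounds need no boundedness or moment assumption on the loss.

**Summary.** In these models the orders of task affinity form a strict hierarchy, and sampling does not make the higher orders cheap. Section 2 states the theorems, Section 3 gives examples, and Appendix A contains the proofs.

### 1.1 Related work

*Surrogate Models:* Task modeling builds on pairwise affinities [3] and datamodels [4]. Kernel surrogates [5] are nonlinear in the subset but linear in the observed losses. Our bounds therefore apply when they are fitted, with preset hyperparameters, by retraining on subsets of bounded size. Earlier analyses study how well linear surrogates fit [6], or show that additive scores can fail for least squares [7]. We know of no earlier tight bound that optimizes over the learner. Impossibility results for multitask adaptation [8] are different in kind, since our hard Gaussian instances are easy for unrestricted algorithms.

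*Low-Degree Methods:* Sums of arbitrary functions of few variables are called low coordinate degree functions [9]. Kunisky [10] bounds their power for testing against a product distribution. For estimation, lower bounds against low-degree polynomials are well developed [11, 12], including for Gaussian mixtures [13, 14]. The links between degree and iteration count [15], path statistics [16], and restricted queries [17] are known. So is the use of dual certificates [11, 12].

The polynomial bounds do not cover a run, which may apply any function to entire datasets. Theorem 2.1 handles arbitrary square-integrable functions under a non-product law, and is tight at each fixed order and run budget.

*Threshold Functions and Weak Supervision:* Theorem 2.2 uses the classical fact that a low-degree polynomial cannot always have the sign of parity [18]. We amplify it using Kane's sensitivity bound [19]. Propagating reliability through overlapping annotations is standard in crowdsourcing [20], and our graph calculation follows those for diameters of random bipartite graphs [21].

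## 2 Methodology

### 2.1 Preliminaries

**Problem setup.** The target has data $D_0$ and the sources have data $D_1,\dots,D_k$. Hidden signs $\sigma_1,\dots,\sigma_k$ are independent and uniform. Source $i$ is *related* if $\sigma_i=1$, and *unrelated*, with flipped labels, if $\sigma_i=-1$. Unlike in the toy model of [1], a source viewed alone has the same distribution in both cases.

*Scoring rules:* Let $\xi$ be a random seed, independent of the instance and shared by all runs. An **$(\alpha,n)$-rule** uses $\xi$ to choose subsets $S_1,\dots,S_n$ of size at most $\alpha$ and real weights $a_{is}$. It returns

$$\hat\theta(i)=\sum_{s=1}^n a_{is}f_s,\qquad f_s=F_s\big(D_0,(D_j)_{j\in S_s},\xi\big).\tag{1}$$

The functions $F_s$ are arbitrary, measurable and real-valued. They represent the architecture, optimizer and validation metric. Methods that first train one model on all sources fall outside this definition.

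*Task modeling:* Draw the $S_s$ independently and uniformly among sets of size $\alpha$. Let $A$ have rows $\mathbb 1_{S_s}$, and return $\hat\theta=(A^\top A)^{-1}A^\top f$. We set $\hat\theta=0$ if the design is ill-conditioned, meaning $\lambda_{\min}(A^\top A)<n/(2k)$. This has probability at most $1/k$ when $n\ge16\alpha k\ln k$.

**Notations.** We write $\lesssim$ and $\asymp$ for comparisons up to factors that depend only on parameters declared fixed. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_t$ is the $L^t$ norm of a random variable. "With high probability" means with probability tending to one as $k\to\infty$.

### 2.2 The cost of modeling higher-order transfer

In the **Gaussian model**, draw $\beta\sim\mathcal N(0,\mathrm{Id}_p/p)$. A sample of source $i$ has a uniform label $y\in\{\pm1\}$ and features $x\sim\mathcal N(y\sigma_i\beta,\mathrm{Id}_p)$. Each source has $d$ samples. The target has $N$ samples, drawn with $\sigma_0=1$. We measure a rule by

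$$\mathrm{Corr}^2(\hat\theta)=\frac{(\mathbb E\langle\sigma,\hat\theta\rangle)^2}{k\,\mathbb E\|\hat\theta\|^2},$$

with $0/0=0$. Subtracting the average score gives another rule, so centered scores are covered.

**Theorem 2.1.** *Fix $\alpha\ge1$. In the Gaussian model, suppose $1\le d\le N$, $dN\le p$ and $n\ge k\ge2\alpha$. Let*

$$\rho_\alpha(n)=\min\Big\{1,\ \lambda\max_{0\le j<\alpha}\mu^j\min(k^j,n/k)\Big\}.$$

*(i) Every $(\alpha,n)$-rule whose outcomes and scores have finite second moments satisfies $\mathrm{Corr}^2\lesssim\rho_\alpha(n)$.*

*(ii) If $n\ge16\alpha k\ln k$, there is a learner producing linear classifiers for which task modeling, with the negative validation margin as its loss, satisfies $\mathrm{Corr}^2\gtrsim\rho_\alpha(n)$.*

Thus uniform sampling and least squares are optimal among these rules, up to constants, when the learner is chosen well. Also, $\rho_\alpha(n)=\lambda=\rho_1(n)$ for $k\le n\le k/\mu$. In this range, larger subsets gain at most a constant factor over the first-order rate.

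To prove (i), we negate one source's data. This shifts the conditional law of every other source by about $\sqrt\mu$. The main effect of the shift is an instance of the same problem with fewer sources per run, which allows an induction.

### 2.3 A sharp threshold for selecting source tasks

Small correlation does not exclude a successful threshold when scores have heavy tails. We next study the selection guarantee of [1] directly. Say that $\hat\theta$ **separates** if some $\gamma$ satisfies $\hat\theta(i)<\gamma<\hat\theta(j)$ for all related $i$ and unrelated $j$. The value $\gamma$ may depend on the whole instance.

In the **weak supervision model**, $p$ examples have independent uniform labels $\beta_a\in\{\pm1\}$. The target reveals the labels on a fixed validation set $C_0$ of size $N$. Source $i$ covers each example independently with probability $d/p$. Its data are its covered set $C_i$ and the labels $(\sigma_i\beta_a)_{a\in C_i}$.

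*Hard parameter sharing:* Given $S$, choose an encoder $\phi\in\{\pm1\}^p$ and heads $\psi_j\in\{\pm1\}$ uniformly among those for which $\psi_j\phi(a)$ fits every label of every $j\in S$. Predict the target with the average head, and use the negative validation margin

$$f(S)=-\frac1{\alpha N}\sum_{a\in C_0}\sum_{j\in S}\beta_a\psi_j\phi(a).\tag{2}$$

**Theorem 2.2.** *Fix $\alpha\ge1$, $\delta>0$ and $c\ge0$. In the weak supervision model, let $k\to\infty$ with*

$$\min\{d,\ N/d,\ k\mu\}\ge k^\delta,\qquad \frac{\lambda(k\mu)^{\alpha-1}}{\ln k}\to c.$$

*(i) If $c<1$, every $(\alpha,n)$-rule separates with probability $o(1)$, however large $n$ is.*

*(ii) If $c>1$, task modeling with the learner and loss in (2) separates with high probability when $n\ge N^2k^{2\alpha+1}$.*

*(iii) If $\alpha\ge2$, then for any $c$ and any fixed $\alpha'$, every $(\alpha',n)$-rule with $n\le k^{2-1/\alpha}$ separates with probability $o(1)$.*

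The critical point is where every source comes within $\alpha$ overlaps of the validation set. We have not optimized the run counts in (ii) and (iii), and they do not match.

## 3 Examples

**Every exponent occurs.** Fix an integer $r\ge2$. In the Gaussian model, take $p=k$ and $d=N=\lceil k^{1/(2r)}\rceil$, so $\lambda=\mu\asymp k^{1/r-1}$. The terms of $\rho_\alpha(n)$ with $j\le r-2$ are $O(k^{-1/r})$. Those with $j\ge r-1$ are $O(n/k^r)$. Theorem 2.1 gives:

| Fixed subset size | Runs | Best correlation over all learners |
|---|---|---|
| $\alpha<r$ | any number | $o(1)$ |
| $\alpha\ge r$ | $o(k^r)$ | $o(1)$ |
| $\alpha\ge r$ | $k^r$ | $\Omega(1)$ |

**Linearity is the bottleneck.** The outcomes used to prove Theorem 2.1(ii) are polynomials in $O(k^2)$ inner products, each computed from at most two sources and the target. So $O(k^2)$ runs on pairs, combined nonlinearly, achieve constant correlation for every fixed $r$.

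**Exact selection.** In the weak supervision model, take $p=k$, $d=k^x$ with $0<x<1/(2\alpha)$, and $N\sim c\,k^{1-(2\alpha-1)x}\ln k$ with $c>0$. Order $\alpha$ can separate if $c>1$ and cannot if $c<1$. Every smaller order fails, because its own limit in Theorem 2.2 is zero.

## 4 Conclusion

For fixed subset sizes and non-adaptive linear rules, we found the optimal correlation in a Gaussian model, up to constants, and the exact selection threshold in a weak supervision model. Task modeling attains both with a suitable learner. Growing subset sizes, adaptive sampling, and exact separation in the Gaussian model remain open.

## A Proofs of Theorems 2.1 and 2.2

We use three published facts.

**(G) Gaussian hypercontractivity [22].** If $P$ is a nonzero polynomial of degree at most two in jointly Gaussian variables, then $\|P\|_t\le C_t\|P\|_1$ for every finite $t$. Also, $\mathbb E\exp(c_0|P|/\|P\|_2)\le2$ for an absolute $c_0>0$.

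**(M) Matrix Chernoff [23].** Let $M$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $\alpha$. If $\lambda_{\min}(\mathbb EM)\ge v$, then $\Pr[\lambda_{\min}(M)<v/2]\le ke^{-v/(8\alpha)}$.

The least eigenvalue of $\mathbb E[\mathbb 1_S\mathbb 1_S^\top]$ is $\alpha(k-\alpha)/(k(k-1))\ge1/k$. Taking $v=n/k$ proves the conditioning claim in Section 2.1.

**(K) Sensitivity of threshold functions [19].** The influence of a bit on a Boolean function is the probability that flipping it changes the value at a uniform input. The sign of a degree-$D$ polynomial in $m$ bits has total influence at most $\sqrt m(\log m)^{O(D\log D)}2^{O(D^2\log D)}$. We use only the consequence $O_D(m^{2/3})$.

### A.1 Proof of Theorem 2.1

Call a law $\mathcal N(m,\Sigma)$ *admissible* if $\|\Sigma\|_{\rm op}\le\mu$ and $\|\Sigma\|_F^2\le\mu$. Draw $b$ from such a law and put $\Gamma=\mu+\|m\|^2$. Let $X_l=b+Z_l$ and $X_l'=b+Z_l'$, with independent standard Gaussian noises.

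Fix an index $i$ and a finite set $J$ of other indices. For $T\subseteq J$, call $h(x_i,x_T)$ *odd-even* if it is odd in the vector $x_i$ and even in each vector $x_j$, $j\in T$. For $U\subseteq J$, define

$$\Delta_Uh=\sum_{V\subseteq U}(-1)^{|V|}\,h(X\text{ with }X_j\text{ replaced by }X_j'\text{ for all }j\in V).$$

This vanishes unless $U\subseteq T$.

**Lemma A.1.** *Fix an integer $r\ge0$ and $q\ge2$, and let $q'=q/(q-1)$. There is $\mu_0(r,q)>0$ such that the following holds for $\mu\le\mu_0$ and every admissible law. There are random variables $w_U$, for $U\subseteq J$ with $|U|\le r$, such that*

$$\|w_U\|_q\lesssim\sqrt{\Gamma\mu^{|U|}},\qquad \mathbb Eh=\sum_U\mathbb E[w_U\Delta_Uh]$$

*for every odd-even $h(X_i,X_T)\in L^{q'}$ with $|T|\le r$. The $w_U$ do not depend on $h$ or $T$.*

*Proof.* We induct on $r$, for all $q$ at once. The weights are given by explicit formulas and are measurable in $(m,\Sigma)$. If $\|m\|>1$, take $w_\emptyset=1$ and all other weights zero. Assume from now on that $\|m\|\le1$ and $\mu\le1$.

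*Step 1: reflection.* Let $K=\Sigma(\mathrm{Id}+\Sigma)^{-1}$ and $m'=(\mathrm{Id}+\Sigma)^{-1}m$. Then

$$X_i\sim\mathcal N(m,\mathrm{Id}+\Sigma),\qquad b\mid X_i\sim\mathcal N(m'+KX_i,K).$$

Negating the value of $X_i$ multiplies its density by $L=e^{-2\langle m',X_i\rangle}$. It also translates the conditional law of $(X_j)_{j\in T}$ by $a=-2KX_i$ in each component.

Translating $Z_j$ by $a$ has likelihood ratio $1+\ell_j=\exp(\langle a,Z_j\rangle-\|a\|^2/2)$. Since $h$ is odd in $X_i$, we obtain

$$\mathbb Eh=-\mathbb E\Big[hL\prod_{j\in T}(1+\ell_j)\Big].$$

Write $\ell_U=\prod_{j\in U}\ell_j$. Each $\ell_j$ integrates to zero over $Z_j$, so $\mathbb E[hL\ell_U]=\mathbb E[L\ell_U\Delta_Uh]$. Hence

$$2\,\mathbb Eh=\mathbb E[(1-L)h]-\sum_{\emptyset\ne U\subseteq T}\mathbb E[L\ell_U\Delta_Uh].\tag{3}$$

The next step shows that all these terms are integrable.

*Step 2: moments.* Put $y_j=\langle a,X_j\rangle$ and $\nu=\langle a,b\rangle+\|a\|^2/2$. Then $\ell_j=o_j+e_j$, where

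$$o_j=e^{-\nu}\sinh y_j,\qquad e_j=e^{-\nu}\cosh y_j-1.$$

Admissibility gives

$$\mathbb E\|a\|^2\le8\mu,\qquad \mathbb E\,b^\top Kb\le2\mu,\qquad \mathbb E(b^\top KZ_i)^2\le2\mu^2.$$

We have $\langle a,b\rangle=-2b^\top Kb-2b^\top KZ_i$ and $y_j=\langle a,b\rangle+\langle a,Z_j\rangle$. So (G) gives $\|\nu\|_2\lesssim\mu$ and $\|y_j\|_2\lesssim\sqrt\mu$. Moreover,

$$|o_j|\le|y_j|e^{|y_j|+|\nu|},\qquad |e_j|\le(|\nu|+y_j^2)e^{|y_j|+|\nu|}.$$

The Gaussian variable $\langle m',X_i\rangle$ has mean and variance in $[0,\|m\|^2]$. For each fixed $t$ and sufficiently small $\mu$, (G) now yields

$$\|L\|_t\lesssim1,\quad \|L-1\|_t\lesssim\|m\|,\quad \|o_j\|_t+\|\ell_j\|_t\lesssim\sqrt\mu,\quad \|e_j\|_t\lesssim\mu.\tag{4}$$

Set $w_\emptyset=(1-L)/2$. This settles the case $r=0$.

*Step 3: conditioning.* For nonempty $U$ with $|U|\le r$, let $j=\min U$ and $M_U=L\ell_{U\setminus j}$. Let $\mathcal F_U$ be generated by

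$$X_i,\qquad \langle a,b\rangle,\qquad X_{U\setminus j},\qquad X'_U.$$

The variables $a$, $\nu$ and $M_U$ are $\mathcal F_U$-measurable. Once $X_i$ is given, the other observations are linear and Gaussian. Therefore $b\mid\mathcal F_U\sim\mathcal N(m_U,\Sigma_U)$ with $\Sigma_U\preceq K\preceq\Sigma$, and this law is admissible. The noises of $X_j$, and of $X_l,X_l'$ for $l\in J\setminus U$, remain independent standard Gaussians.

Given $X_i$, the vector $m_U$ is Gaussian with mean $m'-a/2$ and covariance $K-\Sigma_U$. Observing the scalar $\langle a,b\rangle$ removes a matrix of rank at most one from $K$, lowering the trace by at most $\|K\|_{\rm op}\le\mu$. Each of the $2|U|-1$ noisy observations replaces a covariance $Q$ by $Q(\mathrm{Id}+Q)^{-1}$, lowering the trace by at most $\|Q\|_F^2\le\mu$. Thus $\operatorname{tr}(K-\Sigma_U)\le2r\mu$. By (G),

$$\Big\|\sqrt{\mu+\|m_U\|^2}\Big\|_{2q}\lesssim\sqrt\Gamma.\tag{5}$$

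*Step 4: induction.* Apply the induction hypothesis to the conditional law given $\mathcal F_U$. Use the parameters $(r-|U|,2q)$, the distinguished index $j$, and the index set $J\setminus U$. This gives weights $v_{U,V}$, and (5) implies the unconditional bound $\|v_{U,V}\|_{2q}\lesssim\sqrt{\Gamma\mu^{|V|}}$.

Let $U\subseteq T$. Given $\mathcal F_U$, the product $o_j\Delta_Uh$ is a function of $(X_j,X_{T\setminus U})$ that is odd in $X_j$ and even in the other vectors. It lies conditionally in $L^{(2q)'}$, because $(2q)'<q'$ and $o_j$ has all conditional moments. Apply the conditional identity, multiply by $M_U$, and integrate:

$$\mathbb E[M_Uo_j\Delta_Uh]=\sum_V\mathbb E[M_Uo_jv_{U,V}\Delta_{U\cup V}h].$$

Substituting into (3) proves the required identity with

$$w_W=-\frac12\Big(M_We_{\min W}+\sum_{\emptyset\ne U\subseteq W}M_U\,o_{\min U}\,v_{U,W\setminus U}\Big)\qquad(W\ne\emptyset).$$

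By (4) and Hölder's inequality, the first term has $L^q$ norm $\lesssim\mu^{(|W|+1)/2}\le\sqrt{\Gamma\mu^{|W|}}$. Each other term has norm $\lesssim\mu^{|U|/2}\sqrt{\Gamma\mu^{|W|-|U|}}$. These bounds also justify the integration above. □

*Proof of Theorem 2.1(i).* If $\mu>\mu_0(\alpha-1,2)$, then $\rho_\alpha(n)\ge\lambda\ge\mu\gtrsim1$ and the claim is trivial. Assume otherwise.

Let $Y_i=d^{-1/2}\sum yx$, summed over the samples of source $i$. Its labels, and the deviations of its vectors $yx$ from their average, are independent of $\beta$, $\sigma$, $D_0$ and all the $Y_l$. Absorb them into $\xi$. Put $b=\sqrt d\,\beta$ and $X_i=\sigma_iY_i=b+Z_i$. The $X_i$ are jointly independent of $\sigma$.

Condition on $(\xi,D_0)$. Then $b\sim\mathcal N\big(m,\frac d{p+N}\mathrm{Id}\big)$, which is admissible since $d\ge1$. Averaged over $D_0$, $\|m\|^2$ has mean $dN/(p+N)$, so $\Gamma$ has mean at most $2\lambda$.

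View $\hat\theta(i)$ as a function of $Y_1,\dots,Y_k$ and define

$$h(x)=\mathbb E_\sigma\big[\sigma_i\,\hat\theta(i)(\sigma_1x_1,\dots,\sigma_kx_k)\big].$$

Then $\mathbb Eh(X)=\mathbb E[\sigma_i\hat\theta(i)]$ and $\mathbb Eh(X)^2\le\mathbb E\hat\theta(i)^2$. Runs that omit $i$ contribute zero to $h$. Every other run contributes an odd-even function of $(X_i,X_{S_s\setminus i})$.

Let $\mathcal K_i$ consist of the sets $U\not\ni i$ such that some run contains $U\cup\{i\}$. Applying Lemma A.1 to each run gives

$$\mathbb Eh=\sum_{U\in\mathcal K_i}\mathbb E[w_U\Delta_Uh].$$

Given $b$, the $X_l$ are independent. So $h$ has an orthogonal Hoeffding decomposition $\sum_{|V|\le\alpha}h_V$, and

$$\mathbb E[(\Delta_Uh)^2\mid b]=2^{|U|}\sum_{V\supseteq U}\mathbb E[h_V^2\mid b].$$

Thus $\sum_U\mathbb E(\Delta_Uh)^2\le3^\alpha\,\mathbb Eh^2$. By Cauchy–Schwarz,

$$\big(\mathbb E[\sigma_i\hat\theta(i)]\big)^2\lesssim\Gamma\Big(\sum_{U\in\mathcal K_i}\mu^{|U|}\Big)\mathbb E\hat\theta(i)^2.$$

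There are at most $\min(k^{j+1},\alpha2^\alpha n)$ pairs $(i,U)$ with $U\in\mathcal K_i$ and $|U|=j$. Apply Cauchy–Schwarz over $i$, and then over $(\xi,D_0)$. Unconditionally, this gives

$$(\mathbb E\langle\sigma,\hat\theta\rangle)^2\lesssim k\lambda\max_{j<\alpha}\mu^j\min(k^j,n/k)\ \mathbb E\|\hat\theta\|^2.$$

Together with $\mathrm{Corr}^2\le1$, this proves (i). □

*Proof of Theorem 2.1(ii).* Choose $j$ attaining the maximum in $\rho_\alpha(n)$, taking $j=0$ if $k\mu<1$. Let $Q_l=Y_lY_l^\top-\mathrm{Id}$. Given $S$, the learner draws a uniform sequence $\pi_0,\dots,\pi_j$ of distinct members of $S$ and outputs

$$v=p^{-(j+1)/2}\,Q_{\pi_j}\cdots Q_{\pi_1}Y_{\pi_0}.$$

Let $Y_0=N^{-1/2}\sum yx$, summed over the target samples. Up to a positive factor, the negative margin is $f=-\langle v,Y_0\rangle$.

*Signal.* We have $Q_l=X_lX_l^\top-\mathrm{Id}$ and $\mathbb E[Q_l\mid b]=bb^\top$. Hence $\mathbb E[\sigma_if\mid\pi]=-\kappa\,\mathbb 1\{i=\pi_0\}$, where, by Jensen's inequality,

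$$\kappa=p^{-(j+1)/2}\sqrt{N/d}\ \mathbb E\|b\|^{2j+2}\ge\sqrt{\lambda\mu^j}.$$

The vector of outcomes therefore satisfies $\mathbb E[f\sigma^\top\mid A]=-(\kappa/\alpha)A$. For a well-conditioned design, $\mathbb E[\langle\sigma,\hat\theta\rangle\mid A]=-k\kappa/\alpha$. It follows that $|\mathbb E\langle\sigma,\hat\theta\rangle|\ge k\kappa/(2\alpha)$.

*Noise.* Fix the sequences $\pi,\pi'$ of two runs with outcomes $f,f'$. Averaging over $\sigma$ gives $\mathbb E[ff']=0$ unless $\pi_0=\pi_0'$. Suppose these agree and the sequences share $u$ other sources.

Condition on $b$, $Y_0$ and the shared sources. The two outcomes become independent. Their conditional means are obtained by replacing $j-u$ of the matrices $Q_l$ by $bb^\top$. Expanding the remaining matrices gives at most $2^j$ products, each of at most $j+1$ inner products. If $u<j$, at least $j-u+1$ factors of each product involve $b$.

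The factors have the following $L^2$ norms:

- $\langle b,Y_0\rangle$, which occurs at most once, has norm $O(\sqrt{dN})$.
- Every other factor involving $b$ has norm $O(d)$.
- The remaining factors pair two distinct tasks and have norm $O(\sqrt p)$.

Since $d\le\sqrt{dN}\le\sqrt p$, Hölder's inequality and (G) give $|\mathbb E[ff']|\lesssim\lambda\mu^{j-u}$ for $u<j$. They give $|\mathbb E[ff']|\lesssim1$ for $u=j$, which includes the case of a single run.

For two different runs, this overlap pattern has probability $O(k^{-1-u})$. Using $k\mu\ge1$ when $j>0$, we get

$$\mathbb E\|A^\top f\|^2=\sum_{s,s'}\mathbb E\big[|S_s\cap S_{s'}|f_sf_{s'}\big]\lesssim n+\frac{n^2}k\big(k^{-j}+\lambda\mu^j\big).$$

Finally, $\|\hat\theta\|\le(2k/n)\|A^\top f\|$, so

$$\mathrm{Corr}^2\gtrsim\frac{\lambda\mu^j}{k/n+k^{-j}+\lambda\mu^j}\gtrsim\rho_\alpha(n).\qquad\square$$

### A.2 Proof of Theorem 2.2

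The *overlap graph* on $\{0,\dots,k\}$ joins two tasks whose sets $C_i$ intersect. Distances refer to this graph. Put $g=k\mu$, $\Lambda=\lambda g^{\alpha-1}$ and $B=\lceil2/\delta\rceil$. The assumptions give

$$g^\alpha/k=\mu g^{\alpha-1}=\Lambda d/N=o(k^{-\delta/2}).\tag{6}$$

Let $\mathcal E$ be the event that every source covers at most $2d$ examples, overlaps at most $4g$ other sources, and covers $O(\ln k)$ validation examples. Given $|C_i|\le2d$, the second count is binomial with mean at most $2g$. The third is binomial with mean $\lambda=O(\ln k)$. Chernoff bounds and a union bound show that $\mathcal E$ holds with high probability.

**Lemma A.2.** *If $c>1$, then with high probability every source is within distance $\alpha$ of $0$. If $c<1$ and $q$ is fixed, then with high probability there is a set $I$ of $2q$ sources satisfying the following with $t=\alpha$:*

*(a) The members of $I\cup\{0\}$ are at pairwise distance greater than $t$.*

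*(b) Every source is within distance $t$ of at most $B$ members of $I$.*

*Proof.* Explore the graph from $E_0=C_0$. At step $l$, reveal the set $V_l$ of new sources that meet $E_{l-1}$. Then reveal the set $E_l$ of new examples that they cover. Given the past, both sizes are binomial, with success probabilities $1-(1-d/p)^{|E_{l-1}|}$ and $1-(1-d/p)^{|V_l|}$.

For $1\le l<\alpha$, induction and Chernoff bounds give, with high probability,

$$|V_l|=(1+o(1))k\lambda g^{l-1},\qquad |E_l|=(1+o(1))Ng^l.$$

Indeed, these quantities tend to infinity. They are also $o(k)$ and $o(p)$, because $\Lambda/g\to0$ and $\Lambda/d\to0$.

Now reveal $V_\alpha$. Each of the $(1-o(1))k$ remaining sources misses $E_{\alpha-1}$ independently, with probability

$$(1-d/p)^{|E_{\alpha-1}|}=e^{-(1+o(1))\Lambda}=k^{-c+o(1)}.$$

These are exactly the sources at distance greater than $\alpha$ from $0$. With high probability there are none if $c>1$, and at least $2q$ if $c<1$.

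In the latter case, let $I$ be the first $2q$ of them. Condition on the exploration and on all $C_j$ with $j\notin I$. The sets $C_i$, $i\in I$, are then independent. Each contains every unexplored example with probability $d/p$, and contains no explored example.

For any source $j$, let $O_j$ be the set of examples covered by $j$, or by a source reachable from $j$ in at most $\alpha-1$ steps that enter only sources outside $I$. On $\mathcal E$ we have $|O_j|\lesssim dg^{\alpha-1}$. Given such an $O_j$, each $i\in I\setminus\{j\}$ meets it independently, with probability $O(\mu g^{\alpha-1})$. By (6), this is at most $k^{-\delta/2}$ for large $k$.

So with high probability no member of $I$ meets $O_j$ for another $j\in I$. The probability that $\mathcal E$ holds and some $O_j$ with $j\notin I$ is met by more than $B$ members is at most

$$k(2q)^{B+1}k^{-\delta(B+1)/2}=o(1).$$

A path of length at most $\alpha$ from $i\in I$ cannot visit $0$. If it visits another member of $I$, then $C_i$ meets $O_j$ for the first such member $j$. Otherwise $C_i$ meets $O_j$ for its endpoint $j$. This proves (a) and (b). □

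**Lemma A.3.** *Fix the covered sets and the seed of an $(\alpha',n)$-rule. Suppose $I$ consists of $q$ disjoint pairs and satisfies (a) and (b) for some $t\ge1$. Suppose also:*

*(c) For every pair $P$ and every run, there is $l\in\{0,\dots,t\}$ such that the run has no source at distance exactly $l$ from $P$.*

*Then the rule separates with probability $O(q^{-1/3})$ over $(\sigma,\beta)$. The constant depends only on $\alpha'$, $t$ and $B$.*

*Proof.* For each pair $P$, define $t+1$ transformations of $(\sigma,\beta)$:

- $\tau_{P,0}$ negates the two signs $\sigma_i$, $i\in P$.
- For $1\le l\le t$, $\tau_{P,l}$ negates $\sigma_j$ for all sources at distance less than $l$ from $P$. It also negates $\beta_a$ for every example that they cover.

The map $\tau_{P,l}$ changes only the data of sources at distance exactly $l$ from $P$. For closer sources, the two negations cancel. Farther tasks, including the target, cover no negated example. Each $\tau_{P,l}$ negates both signs in $P$ and, by (a), no other sign in $I$.

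These maps commute and preserve the uniform law. We may therefore generate $(\sigma,\beta)$ from a uniform base point by applying each map according to an independent fair bit. This uses $q$ blocks of $t+1$ bits. Fix the base point.

A source's data depend on at most one bit per block, and on at most $B$ bits in all. So each outcome $f_s$ depends on at most $\alpha'B$ bits. By (c), it ignores at least one bit of every block.

Call $P=\{i,i'\}$ *mixed* if $\sigma_i\ne\sigma_{i'}$. This property depends only on the base point. For a mixed pair, let

$$H_P=\sigma_i\big(\hat\theta(i)-\hat\theta(i')\big),\qquad \chi_P=\mathbb 1\{H_P\ge0\}.$$

Separation requires $\chi_P=0$. Let $\mathbb E_P$ average over the block of $P$. Up to a fixed sign, $\sigma_i$ is the parity of that block. Each outcome ignores a bit of the block, so (1) gives $\mathbb E_PH_P=0$. Hence

$$\mathbb E_P\chi_P\ge2^{-t-1}\quad\text{for every setting of the other bits.}\tag{7}$$

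The function $H_P$ is a polynomial of degree at most $\alpha'B+t+1$ in the bits. Adding a small positive constant removes ties, so (K) bounds the total influence of $\chi_P$ by $O(q^{2/3})$.

Put $\zeta_P=\chi_P-\mathbb E_P\chi_P$. For distinct mixed pairs $P,P'$, we have $\mathbb E_{P'}\zeta_{P'}=0$ and $|\zeta_{P'}|\le1$. Therefore

$$|\mathbb E\zeta_P\zeta_{P'}|\le\mathbb E|\zeta_P-\mathbb E_{P'}\zeta_P|\le2\,\mathbb E|\chi_P-\mathbb E_{P'}\chi_P|.$$

The last expectation is at most the sum of the influences on $\chi_P$ of the bits in block $P'$. Summing over mixed pairs gives $\mathbb E(\sum_P\zeta_P)^2\lesssim q^{5/3}$.

With probability $1-O(1/q)$, the base point has at least $q/4$ mixed pairs. In that case, separation and (7) force $\sum_P\zeta_P\le-2^{-t-3}q$. Chebyshev's inequality completes the proof. □

*Proof of Theorem 2.2(i).* Take $t=\alpha$ and the set $I$ from Lemma A.2, paired arbitrarily. A run has at most $\alpha$ sources and there are $\alpha+1$ distances, so (c) holds. The probability of separation is at most $O(q^{-1/3})+o(1)$, uniformly over rules. Let $k\to\infty$ and then $q\to\infty$. □

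*Proof of Theorem 2.2(ii).* Fix an instance on which $\mathcal E$ holds and every source is within distance $\alpha$ of $0$.

Consider the bipartite coverage graph between $S$ and the examples. The fitted pair $(\psi,\phi)$ equals $(\sigma,\beta)$ multiplied by an independent uniform sign on each component. Averaging (2) over these signs gives $-G(S)/(\alpha N)$, where

$$G(S)=\sum_{j\in S}\sigma_j\cdot\#\{\text{validation examples in the component of }j\}.$$

This formula defines $G$ on sets of every size. Write its Möbius expansion as $G(S)=\sum_{U\subseteq S}\hat G(U)$. Since $G$ is additive over components, $\hat G(U)=0$ unless $U$ is connected in the overlap graph and some member meets $C_0$. On $\mathcal E$, we have $|\hat G(U)|\lesssim\ln k$ for $|U|\le\alpha$.

By Pascal's identity, the sum of $G(S)$ over all $\alpha$-sets containing $i$ equals a quantity independent of $i$, plus

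$$T_i=\sum_{U\ni i,\ |U|\le\alpha}\binom{k-|U|-1}{\alpha-|U|}\hat G(U).$$

Let $\theta^\star$ be the population least-squares coefficients for this instance. The matrix $\sum_{|S|=\alpha}\mathbb 1_S\mathbb 1_S^\top$ is $\binom{k-2}{\alpha-1}\mathrm{Id}$ plus a multiple of the all-ones matrix. So, for some $\gamma$ independent of $i$,

$$\theta^\star(i)=\gamma-\frac{T_i}{\alpha N\binom{k-2}{\alpha-1}}.\tag{8}$$

Suppose $i$ is at distance $l\le\alpha$ from $0$. Every nonzero term of $T_i$ has $|U|\ge l$. If $|U|=l$, then $U$ consists of the sources $j_1,\dots,j_l=i$ on a shortest path. This path is induced, and only $j_1$ meets $C_0$. For $V\subseteq U$,

$$G(V)=|C_{j_1}\cap C_0|\sum_{u=1}^l\sigma_{j_u}\mathbb 1\{j_1,\dots,j_u\in V\}.$$

Thus $\hat G(U)=\sigma_i|C_{j_1}\cap C_0|$. At least one such path exists, so these terms contribute $\Omega(k^{\alpha-l})$ to $\sigma_iT_i$.

On $\mathcal E$, only $O(g^{\alpha-1})$ connected sets of at most $\alpha$ sources contain $i$. The terms with $|U|>l$ therefore total $O(g^{\alpha-1}k^{\alpha-l-1}\ln k)$, which is $o(k^{\alpha-l})$ by (6). Hence $\sigma_iT_i>0$ for all $i$. Since $T_i$ is an integer, (8) shows that $\theta^\star$ separates, with every coordinate at distance at least $1/(\alpha Nk^{\alpha-1})$ from $\gamma$.

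It remains to bound the sampling error. The residuals $r_s=f_s-\langle\theta^\star,\mathbb 1_{S_s}\rangle$ satisfy $\mathbb E[r_s\mathbb 1_{S_s}]=0$ and $\mathbb Er_s^2\le\mathbb Ef_s^2\le1$. The runs are independent, so $\mathbb E\|A^\top r\|^2\le\alpha n$. Therefore

$$\mathbb E\big[\|\hat\theta-\theta^\star\|^2\,\mathbb 1\{\text{well-conditioned}\}\big]\le4\alpha k^2/n.$$

For $n\ge N^2k^{2\alpha+1}$, Markov's inequality shows that the error is smaller than the margin with probability $1-O(1/k)$. □

*Proof of Theorem 2.2(iii).* Fix the seed and $q$. At least half of the sources occur in at most $2\alpha'n/k$ runs. Let $I$ consist of $2q$ of them, paired arbitrarily. This choice is independent of the covered sets.

Two given sources overlap with probability at most $\mu$, and a source overlaps the target with probability at most $\lambda$. Since $\alpha\ge2$, we have $\lambda\le\Lambda/g\to0$. By (6), both $\mu$ and $n\mu/k\le g/k^{1/\alpha}$ tend to zero.

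Hence, with high probability, no member of $I$ overlaps the target, another member, or any other source that shares a run with a member of $I$. This gives (a) and (c) with $t=1$.

For $j\notin I$, given $C_j$ with $|C_j|\le2d$, the members of $I$ overlap $j$ independently with probability at most $2\mu\le k^{-\delta/2}$. The union bound from Lemma A.2 gives (b). Apply Lemma A.3, and let $k\to\infty$ and then $q\to\infty$. □
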